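# Classification of 2-dimensional array patterns under rectangular noise: A fourth-root threshold for moment-based classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An array has $N$ independent $\pm1$ cells whose common mean is at least $\delta$ in absolute value, and its label is the sign of that mean. An adversary overwrites up to $\varepsilon N/b$ axis-parallel rectangles of at most $b$ cells each. Here $0<\varepsilon<1/2$ is fixed, $b$ is large, and both sides of the array are at least $b$. Exhaustive search recovers the label for $\delta$ of order $\sqrt{(\log b)/b}$.

We prove that the threshold is $b^{-1/4+o(1)}$ for moment-based classifiers, meaning those whose output law is nearly the same on all $b^{o(1)}$-wise uniform inputs. A districted neural network attains this threshold with sub-networks of size polynomial in $b$. When the mean is smaller by any fixed power of $b$, a vanishing amount of noise can make the array exactly $b^c$-wise uniform, for some $c>0$. Against tilted line segments, moment-based classifiers need $\delta\ge b^{-o(1)}$, although exhaustive search does as well as before.

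The lower bounds also cover multi-level districted networks with $b^{o(1)}$ bits of memory, provided $\log N=b^{o(1)}$. They use no unproved hypothesis, but they are not lower bounds for all polynomial-time algorithms.

*Keywords:* Districted neural network; Concentrated noise; Adversarial patches; Bounded independence; Statistical–computational gap

## 1. Introduction

### 1.1. Problem definition

A districted neural network cuts an array into regions, applies a small sub-network to each, and assembles the outputs. Chen, Xue, and Tokuda (2010) analysed such networks on arrays of signs with a small majority. They compared two-level voting with a single vote under noise concentrated in rectangles of one fixed shape. They conjectured that the advantage of districting extends to general networks, and proposed the study of multi-level districting.

Behind that comparison lies a broader question. How stable can a tractable classifier be, and can assembled small networks reach that limit?

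A block of $b$ cells can move a plain sum by order $b$. An intact block fluctuates by only order $\sqrt b$, so a classifier that discards implausible blocks might tolerate a constant fraction of noise at margins near $b^{-1/2}$. With unlimited computation this is correct, even for mixed shapes. We show that it is false for classifiers whose behaviour is determined by low-order moments of the input, and we find the correct exponent for rectangles.

The table summarizes the results for a fixed noise level $0<\varepsilon<1/2$ and arrays with both sides at least $b$. Moment order is defined in Section 2.3.

| Noise blocks | Margin sufficient for exhaustive search | Margin for classifiers of moment order $b^{o(1)}$ |
|---|---|---|
| Rows, columns and squares | $b^{-1/2+o(1)}$ | $b^{-3/8-o(1)}$ is necessary |
| All axis-parallel rectangles | $b^{-1/2+o(1)}$ | $b^{-1/4-o(1)}$ is necessary; $Cb^{-1/4}$ suffices |
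| Tilted line segments | $b^{-1/2+o(1)}$ | $b^{-o(1)}$ is necessary |

The margin $Cb^{-1/4}$ is attained by a two-level districted network. Against rectangles, therefore, no moment-based network of any size improves on the exponent achieved by assembling small ones.

### 1.2. Relation with previous work

The analysis of Chen et al. (2010) builds on the regional voting theory of Chen and Tokuda (2005). Voting and masking also underlie certified defences against adversarial patches (Levine & Feizi, 2020; Xiang, Mahloujifar, & Mittal, 2022). These works evaluate particular classifiers.

The closest results come from robust statistics. If the blocks belong to one known partition, we have the untrusted batches of Qiao and Valiant (2018), with accuracy of order $b^{-1/2}$. Acharya, Jain, Kamath, Suresh, and Zhang (2022) and Chen, Ding, Hua, and Tiegel (2025) treat corrupted nodes of a random graph, that is, corrupted rows and columns. Their polynomial-time estimators meet the statistical limit up to logarithmic factors. Our regional sub-network adapts their use of spectral certificates, and our exhaustive classifier is a standard resilience argument (Steinhardt, Charikar, & Valiant, 2018). Our lower bound shows that adding squares to rows and columns already opens a polynomial gap for moment-based classifiers.

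Computational barriers to robustness are known for high-dimensional parameters (Diakonikolas, Kane, & Stewart, 2017) and for specially constructed learning tasks (Bubeck, Lee, Price, & Razenshteyn, 2019). Here the clean task is solved by one neuron, and the barrier comes from the geometry of the noise.

Our noise starts from a quietly planted pattern, in the sense of Krzakala and Zdeborová (2009). Cumulants have been used to bound low-degree statistics by Schramm and Wein (2022), and by De and Kunisky (2026) for partially observed tensors. In our setting, small cumulant orders require a further step. We cancel them by repeated polynomial corrections of a Gaussian vector, in the spirit of Cornish–Fisher expansions, and pay for the corrections with a few overwritten rows. The control of Gaussian polynomials by tensor contractions is familiar from Nualart and Peccati (2005). The final passage to exact independence is a variant of arguments of Alon, Goldreich, and Mansour (2003) and O'Donnell and Zhao (2018).

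Section 2 gives the model and three general lemmas. Section 3 proves the theorems, Section 4 applies them to familiar network structures, and Section 5 lists open problems.

## 2. Basic model and assumption

### 2.1. Bi-label classification problem and network models

The grid has size $l\times w$, and $N=lw$. Under the law $\mu_\theta$, the cells are independent signs with mean $\theta$. The correct label is the sign of $\theta$. White noise acting independently and identically on the cells only changes the mean, so we let $\theta$ denote the mean after such noise.

A *classifier* is a map $f:\{\pm1\}^N\to\{+,-,?\}$. A *districted network* computes scores separately on disjoint regions and compares their sums with thresholds. Its regional sub-networks may have many layers. We describe them as algorithms, since an algorithm with running time $T$ can be implemented by $\mathrm{poly}(T)$ threshold neurons.

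### 2.2. Noise definition

We consider two kinds of noise block, cut off at the border of the grid when necessary.

1. A *rectangle* is an axis-parallel rectangle of at most $b$ cells.
2. A *scratch* is a translate of $\{(u,\lfloor au\rfloor):u=0,\dots,b-1\}$, where $a\in[0,1]$ is a fraction with denominator at most $b$.

An array $y$ is an *$\varepsilon$-corruption* of $x$ if the cells where they differ can be covered by at most $\varepsilon N/b$ blocks of the kind under discussion. The blocks may overlap, and their positions and contents may depend on $x$.

Chen et al. (2010) fill each block with the wrong sign. That is the worst content for their monotone networks. For general classifiers we allow arbitrary contents.

### 2.3. Stability criterion and measures of complexity

For $0<\delta\le1$, a classifier is *$(\delta,\varepsilon)$-stable* if the following holds whenever $|\theta|\ge\delta$. With probability at least $0.9$ over $x\sim\mu_\theta$, it labels every $\varepsilon$-corruption of $x$ correctly.

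A random array is *$t$-wise uniform* if any $t$ of its cells are independent unbiased signs. The *moment order* of $f$ is the least $t$ such that, on every $t$-wise uniform array, the probability of each output is within $0.1$ of its probability under $\mu_0$.

A classifier has *memory* at most $k$ if it can be evaluated by reading each cell once, in some fixed order, while keeping at most $k$ bits between readings. Neither measure limits running time.

### 2.4. Assumption and lemmas

**Basic Assumption.** Throughout, $l,w\ge b$.

We use two standard tools.

*Hypercontractivity* (O'Donnell, 2014). A polynomial $P$ of degree at most $d$ in independent unbiased signs, or in independent standard Gaussians, satisfies $\|P\|_q\le q^{d/2}\|P\|_2$ for $q\ge2$.

*Cumulants* (Leonov & Shiryaev, 1959). Write $\kappa_s(Y)$ for the tensor of joint cumulants of order $s$ of a random vector $Y$. Cumulants are multilinear and add over independent summands. A joint cumulant vanishes if its arguments split into two independent groups. A moment is the sum, over all partitions of its factors, of the products of the cumulants of the parts. The joint cumulant of $s$ products is the same sum, restricted to partitions that connect the $s$ products. For centered Gaussian factors, only pairs contribute.

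For a random vector $Y$, put $Y^S=\prod_{i\in S}Y_i$ and
$$w_s(Y)=\Big(\sum_{|S|=s}(\mathbb E\,Y^S)^2\Big)^{1/2}.$$

**Lemma 1.** *Let $y$ be a random element of $\{\pm1\}^k$, where $k\ge3$. Let $t\ge1$ and $q=2t\ln k$. Suppose that $w_s(y)\le\lambda^s$ for $1\le s\le t$, where $0<\lambda\sqrt q\le1/2$. Then the law of $y$ is within total variation distance $10\lambda\sqrt q$ of a $t$-wise uniform law.*

**Proof.** Let $\varphi$ be the density of $y$ with respect to the uniform law, under which all norms and means below are taken. Let $R$ be the part of its Fourier expansion of degrees $1,\dots,t$. Hypercontractivity gives
$$\|R\|_q\le\sum_{s\ge1}(\lambda\sqrt q)^s\le a:=2\lambda\sqrt q .$$
Put $R'=\max(R-ea,0)$. Since $R'\le |R|^q/(ea)^{q-1}$, its mean is at most $ae^{1-q}\le ak^{-t}$. Its Fourier coefficients $c_S$ therefore satisfy $\sum_{1\le|S|\le t}|c_S|\le a$. Define
$$\psi(z)=\varphi(z)+\big(ea-R(z)+R'(z)\big)+\sum_{1\le|S|\le t}\big(|c_S|-c_Sz^S\big).$$
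Then $\psi\ge\varphi$, its coefficients of degrees $1,\dots,t$ vanish, and its mean is at most $1+5a$. After normalization, $\psi$ is a $t$-wise uniform density bounded below by $\varphi/(1+5a)$. The distance is thus at most $5a$. ∎

Now consider tensors whose indices range over the cells of an $n\times n$ tile. A *flattening* of a tensor $T$ of order at least two is the matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|_F$ be the Frobenius norm, and define the norm
$$\|T\|_\diamond=\max\Big\{n^{-1/2}\|T\|_F,\ \text{the largest operator norm of a flattening of }T\Big\}.$$

**Lemma 2.** *Contract $T$ and $T'$ along one or more pairs of indices, leaving each with at least one free index. The result has $\diamond$-norm at most $\|T\|_\diamond\|T'\|_\diamond$.*

**Proof.** Let $C$ be the group of contracted indices. The result is a product of flattenings of $T$ and $T'$, so its Frobenius norm is at most $\|T\|_F\|T'\|_\diamond$.

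Split the free indices into nonempty groups $I\cup I'$ and $J\cup J'$, where the primed groups belong to $T'$. Each tensor has a free index. Hence either $I,J'$ are both nonempty or $I',J$ are both nonempty. By symmetry, assume the former. The flattening is then the composition of $T:I\to J\cup C$ and $T':C\cup I'\to J'$, each tensored with an identity. The bound follows. ∎

The next lemma makes the cumulants of any bounded range of orders very small. Its correction $H$ has squared length $O(n)$, although there are $n^2$ coordinates.

**Lemma 3.** *Fix $A_0\ge1$ and an integer $j\ge2$. There are constants $A\ge1$ and $\sigma\ge0$, depending only on $A_0$ and $j$, with the following property. Let $0<\rho\le1$, and let $Z$ be a centered random vector on the tile with*
$$\|\kappa_s(Z)\|_\diamond\le s^{A_0s}\rho^s\qquad(s\ge2).$$
*Then there is a pair $(G,H)$, independent of $Z$, such that:*

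1. *$G\sim N(0,\sigma^2I)$.*
2. *Each $H_i$ is a centered polynomial of degree at most $j$ in independent standard Gaussians, $\mathbb EH_i^2\le A$, and $\mathbb E\|H\|^2\le An$.*
3. *For $Y=Z+G+H$, the tensors $K_2=\kappa_2(Y)-\sigma^2I$ and $K_s=\kappa_s(Y)$, $s\ge3$, satisfy*
$$\|K_s\|_\diamond\le s^{As}\rho^{\max(s,j)}\qquad(s\ge2).$$

**Proof.** For $j=2$, take $G=H=0$. Suppose that $Y$ has been constructed for $j$. Below, $C\ge1$ and $A'$ depend only on $A_0$ and $j$.

For $2\le r\le j$, put $T_r=-K_r/r!$. This tensor is symmetric, and $\|T_r\|_\diamond\le C\rho^j$. Using fresh independent standard Gaussian vectors for each $r$, let
$$V_r=G^1+\dots+G^{r-1}+T_r(\,\cdot\,,G^1,\dots,G^{r-1}). \tag{1}$$
We replace $Y$ by $Y+\sum_rV_r$. The first $r-1$ summands of (1) are added to $G$, and the last is added to $H$.

The last summand is centered, and its expected squared length is $\|T_r\|_F^2\le C^2n$. The variance of each coordinate is the squared length of a row of a flattening, hence at most $C^2$. Thus items 1 and 2 persist.

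To compute $\kappa_s(V_r)$, expand each of its $s$ arguments into the $r$ summands of (1). Call an argument a *vertex* if it takes the last summand, and a *leaf* otherwise. We must sum over pairings of the Gaussian factors that join equal superscripts and connect all the arguments. No pair lies within one vertex, because its superscripts are distinct. Let $v$ be the number of vertices.

- If $v=0$, then $s=2$, and the total contribution is $(r-1)I$. We absorb it into $\sigma^2I$.
- If $v=1$, then $s=r$ and each summand of (1) is used once. The total contribution is $r!\,T_r=-K_r$.
- If $v\ge2$, every leaf is paired with a vertex. The term is a connected contraction of $v$ copies of $T_r$, each with its first index free. In particular, $v\le s\le vj$.

In the last case, order the copies so that each one after the first is joined to an earlier one. Repeated use of Lemma 2 bounds the $\diamond$-norm of the term by
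$$(C\rho^j)^v\le C^s\rho^{\max(s,2j)}.$$
There are at most $r^s(rs)^{rs}$ terms. Since $s\ge2$, their sum over all $r\le j$ has norm at most $s^{A's}\rho^{\max(s,2j)}$.

The summands $Y,V_2,\dots,V_j$ are independent, so their cumulants add. For $s\le j$, the old $K_s$ is cancelled exactly. For $s>j$, its bound already contains $\rho^s=\rho^{\max(s,j+1)}$. Enlarging $A$ gives item 3 for $j+1$. ∎

## 3. Theorems, conclusions and conjecture

### 3.1. The stability of unrestricted classifiers

We first record the benchmark given by exhaustive search.

**Theorem 1.** *For $0<\varepsilon<1/2$ there is a constant $C$ such that, if $b\ge C$ and $\delta\ge C\sqrt{(\ln b)/b}$, some classifier is $(\delta,\varepsilon)$-stable against rectangles and scratches together.*

**Proof.** Let $\mathcal U$ consist of the unions of at most $\varepsilon N/b$ blocks. There are at most $b^4N$ blocks, so $|\mathcal U|\le(eb^5)^{N/b}$.

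Output "$+$" if some $U\in\mathcal U$ has the property that the sum outside $U\cup U'$ is positive for every $U'\in\mathcal U$. Define "$-$" symmetrically, and otherwise output "?". The two conditions exclude each other, as one sees by taking the union of their witnesses.

Let $\theta\ge\delta$. By Hoeffding's inequality, all these sums are positive for $x\sim\mu_\theta$, except with probability at most
$$|\mathcal U|^2e^{-\delta^2(1-2\varepsilon)N/2}\le0.1 .$$
In that event, for any corruption, the union of its blocks is a witness for "$+$". Negative $\theta$ is symmetric. ∎

### 3.2. The stability of districted neural networks

**Theorem 2.** *For $0<\varepsilon<1/2$ there is a constant $C$ with the following property. Let $b\ge C$, let $\tau$ be an integer with $1\le\tau\le b/(C\ln^2b)$, and let*
$$\delta\ge C(b\tau)^{-1/4}.$$
*Then some districted network is $(\delta,\varepsilon)$-stable against rectangles. Its regions are squares of at most $b\tau$ cells, its regional sub-networks run in time $b^{O(\tau)}$, and its moment order is at most $C\tau\ln b$.*

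The main case is $\tau=1$, which gives polynomial size and logarithmic moment order at margin $Cb^{-1/4}$.

**Proof.** Put $\gamma=(1/2-\varepsilon)/10$ and $g=\lfloor\sqrt{\gamma b\tau}\rfloor$. Let $q$ be the least even integer with $q\ge10\tau\ln g$. For large $C$,
$$q\le g,\qquad 10/\gamma\le g\le\gamma b/2,\qquad \delta\sqrt g\ge62/\gamma .$$
Pack the grid with $g\times g$ regions, leaving at most $\gamma N$ cells unused.

For matrices, write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $J$ for the all-ones matrix.

*Regular regions.* A *mask* is a $g\times g$ zero-one matrix whose zeros form a union of fewer than $\tau$ axis-parallel rectangles. There are at most $g^{4\tau}$ masks, and for $\tau=1$ the only one is $J$. Call $X$ *$\theta$-regular* if
$$\|E\circ E'\circ(X-\theta J)\|\le30\sqrt g\quad\text{for all masks }E,E'.$$

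Let $Z$ be one of these matrices, with $X\sim\mu_\theta$. Hoeffding's inequality and a $1/4$-net of the sphere with at most $9^g$ points give
$$\Pr(\|Z\|>z\sqrt g)\le81^ge^{-gz^2/8}\le e^{-gz^2/16}\qquad(z\ge10).$$
Integration yields $\mathbb E\|Z\|^g\le(11\sqrt g)^g$. As $q\le g$, it follows that
$$\mathbb E\operatorname{tr}\big((ZZ^{\mathsf T})^{q/2}\big)\le g(11\sqrt g)^q .$$
By Markov's inequality, a region fails to be $\theta$-regular with probability at most $g^{8\tau+1}e^{-q}\le1/g$. Consequently:

(R) With probability at least $1-1/(\gamma g)\ge0.9$, the regions that are not $\theta$-regular contain at most $\gamma N$ cells.

The trace is a polynomial of degree $q$. Hence (R) also holds, with $\theta=0$, for every $q$-wise uniform array.

*The regional sub-network.* For the observed matrix $Y$ of a region, let $F(Y)$ be the maximum of $g^{-2}\langle E,W\rangle$. The maximum is taken over masks $E$, numbers $a\in[\delta,1]\cap g^{-1}\mathbb Z$, and matrices $W\in[0,1]^{g\times g}$ satisfying
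$$\|W\|_*\le g,\qquad \|E\circ E'\circ W\circ(Y-aJ)\|\le31\sqrt g\quad\text{for all masks }E'. \tag{2}$$
For fixed $E$ and $a$ this is a convex program, and its feasible set contains $[0,1/g]^{g\times g}$. The ellipsoid method therefore computes $F(Y)\in[0,1]$ to accuracy $\gamma/4$ in total time $b^{O(\tau)}$. The sub-network outputs $F(Y)$ and $F(-Y)$. We need three properties of these scores.

(a) *Always $F(Y)+F(-Y)\le1+\gamma$.* Take feasible triples $(E,a,W)$ for $Y$ and $(E',a',W')$ for $-Y$, and put $V=E\circ W\circ E'\circ W'$. Duality of the nuclear and operator norms, with (2), gives
$$|\langle V,Y-aJ\rangle|\le31g^{3/2},\qquad|\langle V,-Y-a'J\rangle|\le31g^{3/2}.$$
Adding gives $2\delta\langle V,J\rangle\le62g^{3/2}$, so $\langle V,J\rangle\le\gamma g^2$. Now use the entrywise inequality $E\circ W+E'\circ W'\le J+V$.

(b) *If $Y$ is $0$-regular, then $F(\pm Y)\le\gamma$.* For a triple feasible for $Y$,
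$$a\langle E,W\rangle=\langle W,E\circ Y\rangle-\langle J,E\circ W\circ(Y-aJ)\rangle\le61g^{3/2}.$$
The same argument applies to $-Y$.

(c) *Suppose that the clean matrix $X$ is $\theta$-regular with $\theta\ge\delta$, and that fewer than $\tau$ noise rectangles have a corner in the region. Then $F(Y)$ is at least the fraction of uncovered cells.* A rectangle with no corner in the region meets it in full rows or full columns, if at all. Deleting those rows and columns leaves a product set. Let $W$ be its indicator, so that $\|W\|_*\le g$. Let $E$ mask the remaining rectangles, and round $\theta$ up to $a\in g^{-1}\mathbb Z$.

Then $E\circ W$ is the indicator of the uncovered cells, on which $Y=X$. Multiplying entrywise by $W$ selects a submatrix and cannot increase the operator norm. The operator norms in (2) are thus at most $30\sqrt g+1$, and the triple is feasible.

*The assembling sub-network.* Put $\bar F_\pm=(g^2/N)\sum F(\pm Y)$, summed over the regions. Output the label whose score exceeds $1/2+\gamma$, or "?" if there is none. By (a), at most one label qualifies, even with the numerical error.

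Let $\theta\ge\delta$ and assume the event in (R). Any corruption has at most $2N/b$ rectangle corners. The regions containing at least $\tau$ corners therefore hold at most $2Ng^2/(b\tau)\le2\gamma N$ cells. Discard these regions, the irregular regions, the unused cells and the covered cells. Property (c) gives
$$\bar F_+\ge1-4\gamma-\varepsilon=\tfrac12+6\gamma .$$
Negative $\theta$ is symmetric, so the network is stable.

On a $q$-wise uniform array, (R) and (b) give $\bar F_\pm\le2\gamma$ with probability at least $0.9$. The output is then "?". This also holds for $\mu_0$, so the moment order is at most $q$. ∎

### 3.3. Hiding the label with rectangles

**Theorem 3.** *Fix an integer $L\ge1$ and $\eta>0$. There is $c>0$ such that the following holds for all large $b$ and all*
$$0\le\delta\le b^{-\frac14-\frac1{4L}-\eta}.$$
*There is a pair of random arrays $(x,y)$ such that $x\sim\mu_\delta$, the array $y$ is $\lfloor b^c\rfloor$-wise uniform, and the cells where they differ are covered by an expected number of at most $b^{-c}N/b$ rectangles. Only the shapes $m^{L-h}\times m^h$, $0\le h\le L$, are used, where $m=\lfloor b^{1/L}\rfloor$.*

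Put $n=m^L$, so that $b/2\le n\le b$ for large $b$. We first work on one $n\times n$ tile. Write the coordinates of a cell $(u,v)$ with $L$ digits in base $m$. An *$h$-block* is obtained by fixing the $h$ leading digits of $u$ and the $L-h$ leading digits of $v$. For each $h$, these blocks partition the tile into $n$ rectangles of shape $m^{L-h}\times m^h$. The $L$-blocks are the rows.

Declare each block $B$ *active* independently with probability $p$. Put $\xi_B=1-1/p$ if $B$ is active and $\xi_B=1$ otherwise. Define
$$\Xi_i=\prod_{B\ni i}\xi_B . \tag{3}$$
Each $\xi_B$ is centered and bounded by $1/p$ in absolute value. Thus $\Xi$ is centered, although $\Xi_i=1$ outside the active blocks.

**Lemma 4.** *For every $s\ge2$,*
$$\|\kappa_s(\Xi)\|_\diamond\le\big(s^{3(L+1)}\,p^{-(L+1)}\,m^{(L+1)/4}\big)^s .$$

**Proof.** Apply the formula for cumulants of products. By independence, $\kappa_s(\Xi)$ is a sum over tuples $(\pi_0,\dots,\pi_L)$ of partitions of $\{1,\dots,s\}$ whose join has one part. No $\pi_h$ has a singleton, since $\mathbb E\xi_B=0$. There are at most $s^{(L+1)s}$ tuples.

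The term for a tuple is a coefficient times a zero-one tensor $T$. The entry $T(i_1,\dots,i_s)$ is one exactly when, for every $h$, positions in the same part of $\pi_h$ hold cells of the same $h$-block. The coefficient is a product of cumulants of $\xi_B$, one for each part. Since $|\kappa_r(\xi_B)|\le r^{2r}p^{-r}$, its absolute value is at most $(s^2/p)^{(L+1)s}$. It remains to show that $\|T\|_\diamond\le m^{(L+1)s/4}$.

Put
$$P_h=\pi_h\vee\dots\vee\pi_L,\qquad Q_h=\pi_0\vee\dots\vee\pi_h,$$
and write $|P|$ for the number of parts of $P$. The conditions defining $T$ separate by digits. For $1\le h\le L$, digit $h$ of $u$ must be constant on the parts of $P_h$. Likewise, digit $L-h+1$ of $v$ must be constant on the parts of $Q_{h-1}$. So $T$ is a tensor product of
$$k=\sum_{h=1}^L\big(|P_h|+|Q_{h-1}|\big)$$
factors, each requiring a group of base-$m$ digits to be equal. In particular, $n^{-1/2}\|T\|_F=m^{(k-L)/2}$.

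In a flattening, a factor has operator norm $1$ if its group meets both sides of the split, and $\sqrt m$ otherwise. For each $h$, the join $P_h\vee Q_{h-1}$ has one part. Some part of $P_h$ or $Q_{h-1}$ must therefore meet both sides. At least $L$ factors have norm $1$, and so
$$\|T\|_\diamond\le m^{(k-L)/2}.$$

To bound $k$, form a bipartite multigraph whose vertices are the parts of $P_h$ and those of $Q_h$. Each part of $\pi_h$ gives an edge between the two parts containing it. This graph is connected, so
$$|P_h|+|Q_h|\le|\pi_h|+1\le s/2+1 .$$
Sum this for $1\le h\le L-1$, and add $|P_L|+|Q_0|\le s$. We obtain $k\le(L+1)s/2+L-1$, as required. ∎

Lemma 4 allows an extra factor $\sqrt n$ in the Frobenius norm, which is too large for Lemma 1 when $s$ is small. Lemma 3 removes this factor.

**Proof of Theorem 3.** Constants may depend on $L$ and $\eta$. Put
$$\rho=n^{-\eta/3},\qquad p=\rho^{1/(L+1)},\qquad Z=\delta\,\Xi/\rho,\qquad t=\lfloor b^c\rfloor,$$
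where $c>0$ will be small. The hypothesis gives $\delta\le\rho^3m^{-(L+1)/4}$. Hence $|Z_i|\le\rho$, and Lemma 4 gives $\|\kappa_s(Z)\|_\diamond\le s^{3(L+1)s}\rho^s$.

*Step 1: cancelling cumulants.* Apply Lemma 3 with a fixed $j\ge\max(2,3/(2\eta))$, so that $\rho^j\le n^{-1/2}$. The resulting centered vector $Y=Z+G+H$ has $\|K_s\|_F\le s^{As}$ for all $s\ge2$.

At distinct cells, the diagonal term $\sigma^2I$ contributes nothing to a moment. The numbers $\mathbb EY^S$ with $|S|=s$ are therefore entries of the tensor $\sum_\pi\bigotimes_{I\in\pi}K_{|I|}$, where $\pi$ ranges over the partitions of $\{1,\dots,s\}$ without singletons. There are at most $s^s$ of these, so
$$w_s(\rho Y)\le(\rho s^{A+1})^s . \tag{4}$$

*Step 2: passing to signs.* Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-1/8,1/8]$, and put
$$M^0=\delta\Xi+[\rho G],\qquad M^1=M^0+[\rho H].$$
For large $n$, both vectors have entries in $[-1/2,1/2]$. Given $(\Xi,G,H)$, let $x^0$ and $x^1$ each have independent sign entries, with means $M^0$ and $M^1$ respectively. Then $w_s(x^1)=w_s(M^1)$.

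Unless some coordinate is clipped, $M^1=\rho Y$. The variables $G_i$ and $H_i$ are Gaussian polynomials of bounded degree and bounded second moment. Hypercontractivity and a union bound show that clipping occurs with probability at most $e^{-n^a}$, for some constant $a>0$. Hypercontractivity and Hölder's inequality also give $\|Y^S\|_2\le(Cs^{j/2})^s$ for $|S|=s$. By Cauchy–Schwarz, for $s\le n^{a/2}$,
$$\big|\mathbb E(M^1)^S-\mathbb E(\rho Y)^S\big|\le e^{-n^a/2}\big(1+(Cs^{j/2})^s\big)\le e^{-n^a/3}.$$

Choose $c$ so that $t\le n^{a/2}$ and $2t^{A+1}\le\rho^{-1/2}$ for large $b$. There are at most $n^{2s}$ sets of size $s$, so (4) gives
$$w_s(x^1)\le(\rho s^{A+1})^s+n^se^{-n^a/3}\le\rho^{s/2}\qquad(1\le s\le t).$$
Note that $t\le\rho^{-1/4}$. By Lemma 1, $x^1$ is within total variation distance
$$10\rho^{1/2}\sqrt{4t\ln n}\le\rho^{1/4}$$
of a $t$-wise uniform array $y$.

*Step 3: counting rectangles.* We construct three couplings.

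First couple $x\sim\mu_\delta$ with $x^0$. The coordinates of $[\rho G]$ are independent, centered, and independent of $\Xi$. Given $\Xi$ alone, $x^0$ therefore has independent entries with means $\delta\Xi_i$. We obtain this law by drawing $x$ independently of $\Xi$ and redrawing only the cells of active blocks. The expected number of active blocks is $(L+1)pn$.

Next couple $x^0$ with $x^1$, conditionally on $(\Xi,G,H)$. For signs with means $z,z'\in[-1/2,1/2]$, the relative entropy is at most $\frac43(z-z')^2$. By Pinsker's inequality, the two laws of a row are at total variation distance at most the Euclidean length of $\rho H$ on that row. Couple each row optimally, independently of the other rows. By Cauchy–Schwarz, the expected number of differing rows is at most
$$\rho\sqrt{n\,\mathbb E\|H\|^2}\le\sqrt A\,\rho n .$$

Finally couple $x^1$ with $y$ optimally. When they differ, cover the tile by its $n$ rows. The expected cost is at most $\rho^{1/4}n$.

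Glue these couplings along their common marginals. Cover the grid by at most $4N/n^2$ disjoint tiles, use independent copies on the tiles, and discard cells outside the grid. The array $y$ remains $t$-wise uniform. The expected number of rectangles is at most
$$\frac{8N}{b}\Big((L+1)p+\sqrt A\,\rho+\rho^{1/4}\Big),$$
which is at most $b^{-c}N/b$ for small $c$ and large $b$. ∎

### 3.4. Hiding the label with scratches

**Theorem 4.** *Fix $0<\eta\le1$. There is $c>0$ such that, for all large $b$ and all $0\le\delta\le b^{-\eta}$, an array $x\sim\mu_\delta$ can be coupled with a $\lfloor b^c\rfloor$-wise uniform array $y$ so that their differences are covered by an expected number of at most $b^{-c}N/b$ scratches.*

**Proof.** Put $\zeta=\eta/8$, and fix an integer $D\ge2$ with $D(1-\zeta)^{D-1}\le\zeta$. Work on a $b\times b$ tile.

For $0\le d<D$, a *line of direction $d$* is a nonempty intersection of the tile with a coset of $\mathbb Z\cdot(D,d)$. It lies in the scratch of slope $d/D$ starting at its first cell. That first cell has a coordinate smaller than $D$, so each direction has at most $2Db$ lines. Lines of different directions share at most one cell.

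Define $\Xi$ by (3), with these lines as the blocks and $p=b^{-\eta/(2D)}$. Then $|\delta\Xi_i|\le b^{-\eta/2}$. Starting from $x\sim\mu_\delta$, redraw the cells on active lines with means $\delta\Xi_i$, and call the result $x^0$. We have
$$\mathbb E(x^0)^S=\mathbb E(\delta\Xi)^S .$$
This vanishes unless $S$ is *closed*, meaning that no line meets it in exactly one cell.

Let $S$ be closed, with $s\ge1$ cells. Each of its cells has $D$ distinct partners in $S$, one in each direction. Select the cells of $S$ independently with probability $\zeta$. A given cell has fewer than two selected partners with probability at most $D(1-\zeta)^{D-1}\le\zeta$. Add all such cells to the selection. Taking expectations shows that some nonempty $S_1\subseteq S$, of size at most $2\zeta s$, has the following property: every cell of $S\setminus S_1$ is the intersection of two lines of different directions through cells of $S_1$.

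There are at most $b^{4\zeta s}$ choices of $S_1$. Each leaves at most $(sD)^2$ candidates for every remaining cell. The number of closed sets of size $s$ is thus at most $b^{4\zeta s}(sD)^{2s}$, and
$$w_s(x^0)\le\big(sD\,b^{-\eta/4}\big)^s .$$

Take $c<\eta/8$. For large $b$ and $s\le b^c$, this is at most $b^{-\eta s/8}$. By Lemma 1, $x^0$ can be coupled with a $\lfloor b^c\rfloor$-wise uniform array so that they differ with probability at most $b^{-\eta/16}$. When they differ, cover the tile by $b$ scratches of slope zero.

The expected number of scratches per tile is at most $b(2D^2p+b^{-\eta/16})$. Use independent tiles as before, and decrease $c$ if necessary. ∎

### 3.5. Conclusions

**Theorem 5.** *Fix $\varepsilon>0$ and $0<\eta\le1$. There is $c>0$ such that the following holds for all large $b$. Suppose that $f$ is $(\delta,\varepsilon)$-stable in one of these settings:*

1. *against rectangles, with $\delta\le b^{-1/4-\eta}$;*
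2. *against the three shapes $1\times m^2$, $m\times m$ and $m^2\times1$, where $m=\lfloor\sqrt b\rfloor$, with $\delta\le b^{-3/8-\eta}$;*
3. *against scratches, with $\delta\le b^{-\eta}$.*

*Then $f$ has moment order at least $b^c$ and memory at least $b^c-\log_2N$.*

**Proof.** In the first setting, use Theorem 3 with $1/(4L)\le\eta/2$. In the second, use it with $L=2$. In the third, use Theorem 4. In each case replace $\eta$ by $\eta/4$, so that the theorem applies to the margin $2\delta$. It gives a pair $(x,y)$ in which $y$ is $t$-wise uniform, with $t=\lfloor b^{c'}\rfloor$ for some $c'>0$.

Independently at each cell, with probability $1/2$, replace the entries of both arrays by the same fresh unbiased sign. Now $x\sim\mu_\delta$, the array $y$ is still $t$-wise uniform, and no new differences have appeared.

By Markov's inequality, $y$ is an $\varepsilon$-corruption of $x$ with probability at least $0.9$. The same holds for $-y$ and $-x\sim\mu_{-\delta}$. Stability gives
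$$\Pr(f(y)=+)\ge0.8,\qquad\Pr(f(-y)=+)\le0.2 .$$
One of these probabilities differs from $\mu_0(f=+)$ by at least $0.3$. Both $y$ and $-y$ are $t$-wise uniform, so the moment order exceeds $t$.

For memory we use Lemma 6.3 of Forbes and Kelley (2018), which implies the following. Take a $2r$-wise uniform string of length $N$, and resample each entry independently with probability $1/2$. A read-once branching program of width $2^k$, in any fixed reading order, accepts this string with probability within $N2^k2^{-r/2}$ of its acceptance probability on a uniform string.

Both $y$ and $-y$ have this form, with $r=\lfloor t/2\rfloor$. Hence the memory $k$ of $f$ satisfies $k\ge t/4-\log_2N-3$. Any $c<c'$ now works for large $b$. ∎

Theorems 2 and 5 identify $1/4$ as the exact exponent for moment-based classification under rectangular noise. At margin $Cb^{-1/4}$, moment order $O(\log b)$ suffices. At margin $b^{-1/4-\eta}$, with $0<\eta<1/4$, stable classifiers still exist, but their least moment order lies between $b^{c}$ and $O(b^{4\eta}\log b)$.

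### 3.6. Conjecture

For $l=w=b$ and fixed $\varepsilon,\eta>0$, we conjecture that no threshold network of size polynomial in $b$ is $(b^{-1/4-\eta},\varepsilon)$-stable against rectangles.

Theorem 5 does not prove this. Agreement of low-order moments provably defeats several kinds of test (Hsieh et al., 2026), but there are specially constructed distributions on which other efficient tests succeed (Holmgren & Wein, 2021; Chen & Li, 2026).

## 4. Examples

### 4.1. Multi-level districted networks

Consider a tree of sub-networks of depth $d$, in which each cell occurs at one leaf. The regions may have arbitrary shapes and sizes. Suppose that each sub-network has at most $h$ first-layer neurons with integer weights, and at most $h$ integer outputs. Suppose also that these weights and outputs are bounded by $\Lambda$ in absolute value. The later layers of each sub-network may compute any function of the first-layer sums.

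A depth-first evaluation stores at most $h$ partial sums at each level. Its memory is therefore at most
$$dh\,\big\lceil\log_2(2Nh\Lambda^2+1)\big\rceil .$$
If this is $b^{o(1)}$, then so is $\log N$, and Theorem 5 excludes stability in all three of its settings.

In particular, take an array of size polynomial in $b$ and any recursive majority scheme of depth $O(\log N)$. Such a scheme cannot tolerate a fixed fraction of rectangular noise at margin $b^{-1/4-\eta}$. This limits what the multi-level proposal of Chen et al. (2010) can achieve when shapes are mixed.

### 4.2. Polynomial and spectral features

Let $y$ be the $t$-wise uniform array of Theorem 3 or 4. Every polynomial of degree at most $t/2$ has exactly the same mean and variance on $y$, on $-y$, and under $\mu_0$.

Similarly, let $\Phi$ be a symmetric $D\times D$ matrix whose entries are polynomials of degree at most $d$ in the cells. For even $q\le t/d$,
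$$\mathbb E\|\Phi(y)\|^q\le\mathbb E\operatorname{tr}\big(\Phi(y)^q\big)=\mathbb E_{\mu_0}\operatorname{tr}(\Phi^q).$$
Any bound on $\|\Phi\|$ obtained from these trace moments for unbiased arrays therefore holds for the corrupted arrays of both classes.

## 5. Further work and open problems

The exponent $c$ in Theorem 5 is small, because the corrections in Lemma 3 increase the high-order cumulants. Theorem 2 suggests that, for rectangles and $b^{-1/2}\ll\delta\ll b^{-1/4}$, the least moment order is $b^{o(1)}/(b\delta^4)$. We have proved only the upper bound of that form.

It also remains to find the exact exponent for a prescribed finite list of shapes, and for boxes in arrays of three or more dimensions. Finally, our clean cells are independent, whereas neighbouring pixels of an image are not. It would be useful to know how spatial correlation changes the threshold.
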